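\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{d_{\mathrm{SR}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\divH}{\operatorname{div}_H}
\newcommand{\Lo}{\Lambda_{\mathrm{odd}}}

\begin{document}

\title[Zero-noise asymptotics over sub-Riemannian manifolds]{Sharp Zero-Noise Asymptotics for Schr\"odinger Bridges over Sub-Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the zero-noise limit of Schr\"odinger bridges whose noise acts along bracket-generating vector fields. Convergence to sub-Riemannian optimal transport is known, without a rate, for compactly supported densities and under two-sided Gaussian bounds on both the densities and the heat kernel. We show that, for marginals of finite entropy and finite second moment, convergence holds if and only if the cost is finite at one noise level. For compact supports we prove a power rate with no hypothesis on abnormal geodesics. The best exponent in step $s$ is $1/2$ for $3\le s\le6$, is $6/13$ for $s=7$, and is asymptotic to $2.678\ldots/\log s$. The slowest examples that we construct live on Carnot groups. In contrast, for regular marginals on any Carnot group, the cost equals the transport cost plus $\epsilon/2$ times the entropy difference, up to $o(\epsilon)$.
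\end{abstract}

\maketitle

\section{Introduction}

Steering a population of underactuated agents with least effort is an optimal transport problem for a distance that is far from smooth. Noise in the actuated directions turns it into a strictly convex problem that Sinkhorn's algorithm can solve. How much does the noise change the answer? Let $g:\R^d\to\R^{d\times m}$ have columns $g_1,\dots,g_m$, and let $\mu_0,\mu_f$ be probability measures. For $\epsilon\ge0$ consider
\begin{equation}\label{eq:sde}
dX_t=g(X_t)u(t,X_t)\,dt+\sqrt\epsilon\,g(X_t)\circ dW_t,\qquad X_0\sim\mu_0,\quad X_1\sim\mu_f,
\end{equation}
and the least effort
\[
V_\epsilon:=\inf_u\ \E\int_0^1\tfrac12|u(t,X_t)|^2\,dt .
\]
For $\epsilon>0$ this is a Schr\"odinger bridge problem. For $\epsilon=0$ it is the transport problem of \cite{AL,FR}: $V_0=\frac12\mathcal W_2^2(\mu_0,\mu_f)$, where $\mathcal W_2$ is the Wasserstein distance built on the sub-Riemannian distance $\dd$.

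Adu, Elamvazhuthi and Gharesifard \cite[Theorem~4.1]{AEG} proved that $V_\epsilon\to V_0$ and that the minimizers converge along subsequences to deterministic minimizers. They assume that the densities are continuous and compactly supported, or else that both the densities and the heat kernel obey global two-sided Gaussian bounds. They give no rate. We strengthen their theorem in three ways. First, for marginals of finite entropy and finite second moment, its conclusion holds \emph{if and only if} $V_\epsilon<\infty$ for one $\epsilon>0$ (Theorem~\ref{thm:limit}). Second, for compact supports and step at most $s$, where $s\ge3$,
\[
-C\epsilon\le V_\epsilon-V_0\le C_\theta\,\epsilon^\theta\qquad\text{for every }\theta<1/\Lambda(s),
\]
with $\Lambda(s)$ explicit (Theorem~\ref{thm:rate}). The exponent is optimal for $3\le s\le6$ and for odd $7\le s\le31$. For every $s$, the reciprocal of the optimal exponent lies in $[\Lambda(s)-\frac14,\Lambda(s)]$. Since $\Lambda(s)$ grows like $\log s$, no exponent works for all structures. Third, regular marginals do not feel this slowdown on Carnot groups. In every step,
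\begin{equation}\label{eq:expansion}
V_\epsilon=V_0+\frac\epsilon2\bigl(\Ent(\mu_f)-\Ent(\mu_0)\bigr)+o(\epsilon)
\end{equation}
(Theorem~\ref{thm:first}). None of these results restricts abnormal geodesics.

The general zero-noise theory is due to L\'eonard \cite{Leo1}. Rates for entropic transport with a fixed cost function \cite{CPT} do not settle our question, because here the cost $-\epsilon\log p_\epsilon$ depends on $\epsilon$ through the heat kernel $p$. It tends to $\frac12\dd^2$ by L\'eandre's theorem \cite{Lea}. Neel and Sacchelli \cite{NS} prove this locally uniformly on complete manifolds, but their quantitative bounds require all minimizers to be strongly normal. First-order expansions such as \eqref{eq:expansion} are known in Euclidean space, under lower Ricci bounds, and for smooth nondegenerate costs \cite{ADPZ,EMR,CT,Pal,NPPT}. These settings exclude non-abelian Carnot groups.

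Several of our tools have precedents. Errors are corrected by inserting short curves along a geodesic in \cite{HL}. Abnormal geodesics are known to slow the convergence of word metrics on nilpotent groups \cite{BL,Bod}. The comparison of forward and backward drifts is classical, see \cite{CGP}. The block approximation of couplings is from \cite{CDPS}, and our entropy estimate on groups is in the spirit of the commutator estimates of \cite{DL}.

Section~\ref{sec:SB} sets up the bridge problem and bounds the transition density. Section~\ref{sec:Euler} compares noise levels in Eulerian form. Section~\ref{sec:limit} contains the three theorems, and Section~\ref{sec:ex} constructs the slow examples.

\section{Schr\"odinger Bridge Formulation}\label{sec:SB}

We keep the two structural hypotheses of \cite{AEG}.

\begin{assumption}\label{ass:growth}
The fields $g_i$ are smooth, and each derivative of positive order is bounded.
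\end{assumption}

\begin{assumption}\label{ass:bracket}
The iterated brackets of the $g_i$ span $\R^d$ at every point.
\end{assumption}

The \emph{step is at most $s$} on a set if brackets of length at most $s$ suffice there. Every compact set has finite step. Closed $\dd$-balls are compact by Gr\"onwall's lemma, so minimizing geodesics exist.

Carnot groups fit this framework. Suppose that the exponential coordinates have weights $a_j$. Use the global chart $r\omega\mapsto(f_j(r)\omega_j)_j$, $|\omega|=1$, where $f_j'>0$, $f_j(r)=r$ for $r\le1$, and $f_j(r)=r^{a_j}$ for $r\ge2$. In this chart the horizontal left-invariant fields are homogeneous of degree zero outside a ball, so Assumption~\ref{ass:growth} holds. The values $V_\epsilon$ do not depend on the chart.

Let $L=\frac12\sum g_i^2$. The diffusion $X$ generated by $L$ has a smooth positive density $p_t(x,y)$ \cite[Proposition~2.2]{AEG}. Let $\mathrm R^\epsilon$ be the law of $(X_{\epsilon t})_{t\le1}$ with $X_0\sim\mu_0$. For $\epsilon>0$,
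\begin{equation}\label{eq:static}
V_\epsilon=\epsilon\inf_{\mathrm P}\KL(\mathrm P\|\mathrm R^\epsilon)
=\epsilon\inf_\gamma\KL\bigl(\gamma\,\|\,\mu_0(dx)p_\epsilon(x,y)dy\bigr),
\end{equation}
where $\mathrm P$ runs over path laws, and $\gamma$ over couplings, with marginals $\mu_0,\mu_f$. The second equality follows by conditioning on the endpoints. The first is recalled in Section~\ref{sec:Euler}.

We now define the exponent. Put $\Lambda(2)=1$ and, for $s\ge3$,
\begin{equation}\label{eq:Lambda}
\Lambda(s):=2+\max\sum_{i=1}^{k-1}\frac{w_{i+1}-2w_i}{w_{i+1}-1}.
\end{equation}
The maximum is over $k\ge1$ and integer chains $3=w_1<\dots<w_k\le s$ with $w_{i+1}>2w_i$. Let $\Lo(s)$ be the same quantity for chains of odd integers. Let $\varkappa=2.678\ldots$ be the root larger than $1$ of $\varkappa=1+\log(2\varkappa)$.

\begin{lemma}\label{lem:Lambda}
\begin{enumerate}
\item $\Lambda$ is nondecreasing, and $\Lambda(j)\ge\Lambda(i)+\frac{j-2i}{j-1}$ for $3\le i<j$.
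\item $\Lambda(s)-\frac14\le\Lo(s)\le\Lambda(s)$.
\item $\Lambda(s)=\Lo(s)=2$ for $3\le s\le6$, and $\Lambda(s)=\Lo(s)=\frac{3s-8}{s-1}$ for odd $7\le s\le31$.
\item $\Lambda(s)=\varkappa^{-1}\log s+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $j>2i$, append $j$ to an optimal chain for $i$. Otherwise use monotonicity.

(2) Lower each even entry of a chain by one. The result is again a chain. The $i$-th term can decrease only if $w_{i+1}$ is even, and then by at most
\[
\frac{2w_i-1}{(w_{i+1}-1)(w_{i+1}-2)}\le\frac1{w_{i+1}}\le2^{-i-2}.
\]

(3) If $k\ge3$ and $w_3\le31$, deleting $w_2$ increases the sum by at least $\frac{w_2-3}{15}-\frac{w_2-6}{w_2-1}>0$. So the optimal chain is $(3)$ for $s\le6$ and $(3,s)$ for $7\le s\le31$.

(4) We have $1-2/r\le\varkappa^{-1}\log r$ for $r>0$, with equality at $r=2\varkappa$. Hence the $i$-th term is at most $\varkappa^{-1}\log\frac{w_{i+1}-1}{w_i-1}$, and these bounds telescope. Conversely, for $w_{i+1}=\lceil2\varkappa w_i\rceil$ each term is at least $\varkappa^{-1}\log(2\varkappa)$, and $w_k=O((2\varkappa)^k)$.
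\end{proof}

For compact $K$ write $K'=\{z:\dd(z,K)\le\operatorname{diam}K+1\}$.

\begin{proposition}\label{prop:kernel}
Suppose that the step is at most $s$ on $K'$, where $s\ge3$, and let $0<\theta<1/\Lambda(s)$. There is $C$ such that
\[
-t\log p_t(x,y)\le\tfrac12\dd(x,y)^2+Ct^\theta\qquad(x,y\in K,\ 0<t\le1).
\]
\end{proposition}

We use two classical estimates for $z,z'\in K'$. The first is \cite{NSW}
\begin{equation}\label{eq:holder}
\dd(z,z')\le C|z-z'|^{1/s}.
\end{equation}
The second is
\begin{equation}\label{eq:gauss}
p_t(z,z')\ge C^{-1}e^{-C\dd(z,z')^2/t}\qquad\text{when $t$ and $\dd(z,z')$ are small.}
\end{equation}
Indeed, suppose that the fields are bounded with all their derivatives and that brackets of bounded length span uniformly. Then for $t\le1$ the density lies between two expressions $C^{\pm1}|B(z,\sqrt t)|^{-1}\exp(-C^{\mp1}\dd^2/t)$ \cite[Theorem~4.13]{KS}. Apply this to the fields $\chi g_i$, $(1-\chi)\partial_j$, where $\chi$ is a cutoff equal to $1$ on a large ball. By the strong Markov property at the exit from that ball, their density exceeds $p_t$ on $K'\times K'$ by at most $Ce^{-1/(Ct)}$. This gives \eqref{eq:gauss}.

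We also use signatures; see \cite[Chapter~7]{FV}. Consider the tensor algebra over $\R^m$ truncated at degree $N$, with a submultiplicative norm $|\cdot|$ and dilations $D_r$. It contains the free nilpotent Lie algebra $\mathfrak f=\bigoplus_{p\le N}\mathfrak f_p$ and the group $\mathbb F=\exp\mathfrak f$. The iterated integrals of a control on an interval $I$ form its signature $S_I\in\mathbb F$, which is multiplicative under concatenation. Let $\|h\|$ be the least length $\int|u|$ of a control with signature $h$. It is subadditive, and $\|\exp\xi\|\le C|\xi|^{1/p}$ for $\xi\in\mathfrak f_p$. Every $E\in\mathbb F$ factors as
\begin{equation}\label{eq:factor}
E=\exp\xi_N\cdots\exp\xi_1,\qquad\xi_p\in\mathfrak f_p,
\end{equation}
where $\xi_p$ is a polynomial without constant term in the components of $E-1$ of degree at most $p$.

The next lemma removes many small errors at small total cost.

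\begin{lemma}\label{lem:correct}
Fix $N\ge s\ge3$ and $M$. Let $c>0$ be small, let $\tau=1/n$, and suppose that $\ell_j:=\tau c^{1-\Lambda(j)}\le1$ for $2\le j\le s$. Let $u$ be a control on $[0,1]$ with $|u|\le M$, and let $I_k=((k-1)\tau,k\tau]$. Let $h_k\in\mathbb F$ be such that $D_{1/\tau}(h_k-S_{I_k})$ has norm at most $Mc$, and its components of degree at most $2$ have norm at most $Mc^2$.

Then there are $b_k\in\mathbb F$ and a partition of $(0,1]$ into at most $C/\ell_s$ intervals $J$, each a union of intervals $I_k$, such that
\[
|J|\le\ell_s,\qquad\sum_{I_k\subset J}\|b_k\|\le Cc\ell_s,\qquad
\Bigl|\prod_{I_k\subset J}h_kb_k-S_J\Bigr|\le C(c\ell_s)^s .
\]
The constant depends only on $m,N,M$.
\end{lemma}

\begin{proof}
\emph{Partitions.} We construct subsets $\mathcal P_s\subset\dots\subset\mathcal P_2$ of the grid $\tau\mathbb Z\cap[0,1]$. A cell is an interval $(t^-,t^+]$ between consecutive points. Let $\mathcal P_s$ consist of $0$, $1$ and every $\lfloor\ell_s/\tau\rfloor$-th grid point.

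Given $\mathcal P_j$ with $j\ge3$, and a cell $J=(t^-,t^+]$, consider the linear maps $A_t\xi=S_{[t,t^+]}^{-1}\xi S_{[t,t^+]}$ of $\mathfrak f$, for grid points $t\in J$. Choose among them a basis $(A_{t_\alpha})$ of their span with the largest determinant in absolute value. It has at most $(\dim\mathfrak f)^2$ elements, and Cramer's rule gives
\begin{equation}\label{eq:cramer}
A_t=\sum_\alpha\lambda_\alpha(t)A_{t_\alpha},\qquad|\lambda_\alpha(t)|\le1 .
\end{equation}
Form $\mathcal P_{j-1}$ by adding to $\mathcal P_j$ the points $t_\alpha$ of all cells and every $\lfloor\ell_{j-1}/\tau\rfloor$-th grid point. Since $\ell_2=\tau$, the set $\mathcal P_2$ is the whole grid. Cells of $\mathcal P_j$ have length at most $\ell_j$. By downward induction, any interval of length $\ell_j$ contains at most $C$ points of $\mathcal P_j$. So a cell of $\mathcal P_j$ contains at most $C\ell_j/\ell_i$ cells of $\mathcal P_i$ when $i\le j$.

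\emph{The inductive claim.} Put $\kappa_2=c$ and $\kappa_i=c^{2i}$ for $i\ge3$. Lemma~\ref{lem:Lambda}(1) and $\Lambda(3)-\Lambda(2)=1$ give
\begin{equation}\label{eq:scales}
\kappa_i(\ell_i/\ell_j)^{j-1}\le c^j\qquad(2\le i<j\le s).
\end{equation}
An \emph{atom} of generation $i$ and degree $p$ is a factor $\exp\xi$, with $\xi\in\mathfrak f_p$ and $|\xi|\le C\kappa_i\ell_i^p$, placed at the right end of a cell of $\mathcal P_i$. We allow at most one atom for each generation, degree and cell. We claim that, for each $2\le j\le s$, the $b_k$ can be chosen so that on every cell $J$ of $\mathcal P_j$:
\begin{itemize}
\item[(a)] $\sum_{I_k\subset J}\|b_k\|\le Cc\ell_j$;
\item[(b)] $H_J:=\prod_{I_k\subset J}h_kb_k$ equals the product $\prod_{I_k\subset J}S_{I_k}$ with atoms of generation at most $j$ and degree greater than $j$ inserted.
\end{itemize}

For $j=2$, factor $D_{1/\tau}(S_{I_k}^{-1}h_k)$ by \eqref{eq:factor}. Then $|\xi_p|\le Cc$ for all $p$, and $|\xi_1|,|\xi_2|\le Cc^2$. Take $b_k=D_\tau(\exp\xi_2\exp\xi_1)^{-1}$.

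Assume the claim for $j-1$, and let $J$ be a cell of $\mathcal P_j$. Apply $D_{1/\ell_j}$ to everything. The signatures of subintervals of $J$ and the maps $A_t$ become bounded, and \eqref{eq:cramer} persists. Let $\exp\xi_a$, at times $t_a$, be the atoms in $J$. They have degree at least $j$, so by \eqref{eq:scales}
\begin{equation}\label{eq:mass}
\sum_a|\xi_a|\le C\sum_{i<j}\frac{\ell_j}{\ell_i}\,\kappa_i\Bigl(\frac{\ell_i}{\ell_j}\Bigr)^j\le Cc^j .
\end{equation}
Define
\[
\zeta_\alpha=-\sum_{\deg\xi_a=j}\lambda_\alpha(t_a)\xi_a\in\mathfrak f_j ,
\]
and multiply on the right by $\exp\zeta_\alpha$ the element $b_k$ with $k\tau=t_\alpha$. Since $\|\exp\zeta_\alpha\|\le Cc$, property (a) holds for $j$. Since $t_\alpha$ ends a cell of $\mathcal P_{j-1}$, this change inserts the same factor into the representation (b).

Move all inserted factors to the right end of $J$. We get $H_J=S_J\Pi'$, where $\Pi'$ is the ordered product of the $\exp(A_{t_a}\xi_a)$ and the $\exp(A_{t_\alpha}\zeta_\alpha)$. Let $\Pi''$ be the subproduct over the atoms of degree greater than $j$. By \eqref{eq:cramer}, the expansions of $\Pi'$ and $\Pi''$ have the same linear terms. By \eqref{eq:mass}, $(\Pi'')^{-1}\Pi'-1$ therefore has norm at most $Cc^{2j}$ and only components of degree at least $2j$. By \eqref{eq:factor}, $(\Pi'')^{-1}\Pi'$ is a product of atoms of generation $j$ and degree at least $2j$. Finally, $S_J\Pi''$ is the product with the old atoms of degree greater than $j$ in their original places. This proves (b).

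\emph{Conclusion.} On a cell of $\mathcal P_s$ the rescaled atoms have total norm at most $C(c^s+\kappa_s)\le Cc^s$, and their degrees exceed $s$. Undoing the dilation gives $|H_J-S_J|\le Cc^s\ell_s^{s+1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
It suffices to treat small $t$, and to treat $1/\theta=\Lambda(s)+2a$ with $0<a<1$. Fix an integer $N$ with $a(N-s)>s$. Let $\epsilon\in[t/2,t]$, to be chosen at the end, and set
\[
c=t^\theta,\qquad n=\lceil c^{1+a}/t\rceil,\qquad\tau=1/n,\qquad\sigma^2=\epsilon/\tau,\qquad\varrho=(c\tau)^s .
\]
Then $\sigma^2\asymp c^{1+a}$, $\ell_s\asymp c^a$, $\ell_s^N\le(c\ell_s)^s$ and $\tau^N\le\varrho$. Let $u$ be the control of a minimizing geodesic $\gamma$ from $x$ to $y$, with $|u|\equiv v:=\dd(x,y)$. All constants below are uniform in $x,y,t,\epsilon$.

For $h\in\mathbb F$ fix a control of length $\|h\|$ and signature $h$, and let $\Phi_h(z)$ be its endpoint from $z$. Put
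\[
\mathcal T(z,h)=\sum_{p\le N}\ \sum_{i_1,\dots,i_p}h^{i_1\dots i_p}(g_{i_1}\cdots g_{i_p}\mathrm{id})(z).
\]
By Taylor's formula, a control of small length $\ell$ and signature $h$ steers $z\in K'$ to $\mathcal T(z,h)+O(\ell^{N+1})$.

\emph{Step 1: one interval.} We find $h_k$ satisfying the hypothesis of Lemma~\ref{lem:correct}, such that for $z_0\in K'$ and $|z-z_0|\le\varrho$,
\begin{equation}\label{eq:onestep}
\mathbb P_z\bigl(|X_{\epsilon\tau}-\Phi_{h_k}(z_0)|\le C\varrho\bigr)\ge c^Ce^{-\tau v^2/(2\epsilon)} .
\end{equation}
The process $Y_r=X_{\epsilon\tau r}$, $r\le1$, solves $dY=\tau g(Y)\circ dZ$, where $Z/\sigma$ is a Brownian motion. Let $\bar u(r)=u((k-1+r)\tau)$. Let $\mathbb Q$ be the measure under which $dZ=\bar u\,dr+\sigma\,dW$ with $W$ Brownian. Then
\[
\frac{d\mathbb P}{d\mathbb Q}=\exp\Bigl(-\frac{\tau v^2}{2\epsilon}-\frac1\sigma\int\bar u\cdot dW\Bigr).
\]
Expanding the iterated Stratonovich integrals, the signature of $Z$ is
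\[
\Sigma=D_{1/\tau}S_{I_k}+\sigma\sum_j\int f_j\,dW^j+\sigma^2\Gamma .
\]
Here the $f_j$ are bounded and deterministic, and all moments of $\Gamma$ are bounded. The part of $\Gamma$ of degree at most $2$ is $\int W\otimes\circ\,dW$.

Let $\mathcal A_j$ be the event that $\sup|W^j|\le1/c$ and that the vector
\[
\Bigl(\int f_j\,dW^j,\ \int\bar u_j\,dW^j,\ W^j_1,\ \Bigl(\int W^i\,dW^j\Bigr)_{i<j}\Bigr)
\]
has norm at most $c^2$. Given $W^1,\dots,W^{j-1}$, on $\bigcap_{i<j}\mathcal A_i$, this vector is centred Gaussian with covariance $O(c^{-2})$. Its norm is thus at most $c^2$ with conditional probability at least $c^C$. The event $\{\sup|W^j|>1/c\}$ has probability $O(c^p)$ for every $p$, and so does $\{|\Gamma|>c^{-a}\}$. Hence
\[
\mathcal A:=\{|\Gamma|\le c^{-a}\}\cap\bigcap_j\mathcal A_j
\]
has $\mathbb Q$-probability at least $c^C$. On $\mathcal A$, integration by parts shows that all of $\int W\otimes\circ\,dW$ is $O(c^2)$. Thus $\Sigma-D_{1/\tau}S_{I_k}$ is $O(c)$ on $\mathcal A$, and is $O(c^2)$ in degrees at most $2$.

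Cover the values of $\Sigma$ on $\mathcal A$ by $O(\varrho^{-C})$ sets of diameter $\varrho$. Since $\varrho\ge c^C$, some value $\bar h$ satisfies $\mathbb Q(\mathcal A,\ |\Sigma-\bar h|\le\varrho)\ge c^C$. Put $h_k=D_\tau\bar h$. It does not depend on $z$, and $\|h_k\|\le C\tau$.

The stochastic Taylor formula \cite{BA} gives $Y_1=\mathcal T(z,D_\tau\Sigma)+\mathcal R$. The remainder is $\tau^{N+1}$ times a sum of $(N+1)$-fold integrals, against $Z$, of smooth functions of $Y$ whose derivatives grow polynomially. So $\|\mathcal R\|_{L^p(\mathbb Q)}\le C_p\tau^{N+1}$, and $\mathbb Q(|\mathcal R|>\tau^N)=O(c^p)$ for every $p$. On an event of $\mathbb Q$-probability at least $c^C$ we therefore have $|Y_1-\Phi_{h_k}(z_0)|\le C\varrho$ and $|\int\bar u\cdot dW|\le C\sigma$. This proves \eqref{eq:onestep}.

\emph{Step 2: chaining.} Apply Lemma~\ref{lem:correct}. For each interval $J=(t^-,t^+]$ that it provides, start at $\gamma(t^-)$ and apply in order the maps $\Phi_{h_k},\Phi_{b_k}$ with $I_k\subset J$. Let $z_k$ be the point to which $\Phi_{h_k}$ is applied, let $z_k'=\Phi_{h_k}(z_k)$, and let $z_{n+1}=y$.

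The control used on $J$ has length $O(\ell_s)$, so the path stays well inside $K'$. Its endpoint differs from $\gamma(t^+)$ by $O((c\ell_s)^s+\ell_s^{N+1})=O((c\ell_s)^s)$. By \eqref{eq:holder} the $\dd$-distance between the two is $O(c\ell_s)$. Summing over $J$ gives $\sum_k\dd(z_k',z_{k+1})\le Cc$. For a fixed constant $A$ we can thus choose
\[
r_k\ge\dd(z_k',z_{k+1})+c\tau\qquad\text{with}\qquad\sum_kr_k=Ac .
\]
Let $|z-z_k|\le\varrho$ and $|z''-z_{k+1}|\le\varrho$. Use \eqref{eq:onestep} for time $\epsilon\tau$, and then \eqref{eq:holder} and \eqref{eq:gauss} for time $\epsilon r_k$. This gives
\[
p_{\epsilon(\tau+r_k)}(z,z'')\ge c^C\exp\Bigl(-\frac{\tau v^2/2+Cr_k}\epsilon\Bigr).
\]
Balls of radius $\varrho$ have volume at least $c^C$. The Chapman--Kolmogorov equation yields
\[
-\epsilon\log p_{\epsilon(1+Ac)}(x,y)\le\tfrac12v^2+Cc+C\sigma^2\log(1/c)\le\tfrac12v^2+Cc .
\]
Take $\epsilon=t/(1+Ac)$.
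\end{proof}

\section{Convex Eulerian Formulation}\label{sec:Euler}

An \emph{$\epsilon$-flow} is a pair $(\mu,u)$, where $(\mu_t)_{t\in[0,1]}$ is a narrowly continuous curve from $\mu_0$ to $\mu_f$, $u\in L^2(dt\,\mu_t;\R^m)$, and
\begin{equation}\label{eq:FP}
\partial_t\mu+\nabla\cdot(gu\mu)=\epsilon L^*\mu
\end{equation}
in distributions. Its cost is $\mathcal J=\frac12\|u\|^2$, with the norm of $L^2(dt\,\mu_t)$. The cost is convex and weakly lower semicontinuous as a function of the measures $(dt\,\mu_t,\,u\,dt\,\mu_t)$.

We recall two facts. Let $\beta:\R^d\to\R^m$ be smooth and bounded. Let $\mathrm R_\beta^\epsilon$ be the law of the diffusion with generator $\epsilon(L+\sum\beta_ig_i)$ and initial law $\mu_0$.
\begin{itemize}
\item[(F1)] If $\epsilon>0$ and $\mathrm P$ has endpoint laws $\mu_0,\mu_f$ and finite entropy relative to $\mathrm R^\epsilon_\beta$, then its marginals form an $\epsilon$-flow with $\frac12\|u-\epsilon\beta\|^2\le\epsilon\KL(\mathrm P\|\mathrm R^\epsilon_\beta)$.
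\item[(F2)] Every $\epsilon$-flow, $\epsilon\ge0$, is the marginal curve of a weak solution of \eqref{eq:sde}. If $\epsilon>0$, the law $\mathrm P$ of this solution satisfies $\epsilon\KL(\mathrm P\|\mathrm R^\epsilon_\beta)\le\frac12\|u-\epsilon\beta\|^2$.
\end{itemize}
For (F1), apply the Girsanov theorem of \cite{Leo2} and condition the drift on the current state. Fact (F2) is the superposition principle \cite[Theorem~1.1]{BRS} followed by Girsanov's theorem with stopping. This is carried out in \cite[Lemma~3.2]{AEG}, by an argument that uses no hypothesis on the marginals and is unchanged by the drift $\epsilon g\beta$.

Thus $V_\epsilon$ is the least cost of an $\epsilon$-flow, and \eqref{eq:static} holds. If $\epsilon>0$ and $V_\epsilon<\infty$, the minimizer exists and is unique. Indeed, relative entropy has compact sublevel sets and is strictly convex, which fixes $\mu$, and then $\mathcal J$ is strictly convex in $u$. For $\epsilon=0$, (F2) gives $\mathcal J\ge\frac12\mathcal W_2^2$. Equality is attained by moving an optimal coupling along measurably chosen geodesics.

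Write $\Ent(\rho\,dx)=\int\rho\log\rho\,dx$. \emph{Finite entropy} means $\rho\log\rho\in L^1$. From now on $\beta_i=\frac12\operatorname{div}g_i$, which is bounded by Assumption~\ref{ass:growth}. On a Carnot group we take entropy and divergence with respect to Haar measure, so that $\beta=0$.

\begin{lemma}\label{lem:noise}
Let $\mu_0,\mu_f$ have finite entropy, let $(\mu,u)$ be an $\epsilon$-flow, and let $0\le\epsilon'<\epsilon$. There is an $\epsilon'$-flow $(\mu,u')$, with the same curve $\mu$, such that
\[
\|u'-\epsilon'\beta\|^2\le\|u-\epsilon\beta\|^2+(\epsilon-\epsilon')\bigl(\Ent(\mu_0)-\Ent(\mu_f)\bigr).
\]
\end{lemma}

\begin{proof}
The operator $L_\beta=L+\sum\beta_ig_i=-\frac12\sum g_i^*g_i$ is symmetric, and its diffusion does not explode. Started from the volume measure, this diffusion is therefore reversible. Let $\mathrm P$ be given by (F2), and let $\widehat{\mathrm P}$ be its time reversal. Let $\widehat{\mathrm R}$ be the diffusion with generator $\epsilon L_\beta$ started from $\mu_f$. Reversibility gives
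\[
\KL(\widehat{\mathrm P}\|\widehat{\mathrm R})=\KL(\mathrm P\|\mathrm R^\epsilon_\beta)+\Ent(\mu_0)-\Ent(\mu_f).
\]
Put $a=u-\epsilon\beta$. Applying (F1) to $\widehat{\mathrm P}$, we find $b$ with
\[
\partial_t\mu+\nabla\cdot(ga\mu)=\epsilon L_\beta^*\mu=-\partial_t\mu+\nabla\cdot(gb\mu)
\]
and $\|b\|^2\le\|a\|^2+2\epsilon(\Ent(\mu_0)-\Ent(\mu_f))$. For $\lambda=\epsilon'/\epsilon$, the field $a'=\frac{1+\lambda}2a-\frac{1-\lambda}2b$ satisfies $\partial_t\mu+\nabla\cdot(ga'\mu)=\epsilon'L_\beta^*\mu$. By convexity, $\|a'\|^2\le\frac{1+\lambda}2\|a\|^2+\frac{1-\lambda}2\|b\|^2$. Take $u'=a'+\epsilon'\beta$.
\end{proof}

Taking $\epsilon'=0$ gives, whenever $V_0<\infty$,
\begin{equation}\label{eq:lower}
V_\epsilon\ge V_0-C\epsilon,\qquad\text{and}\qquad
V_\epsilon\ge V_0+\tfrac\epsilon2\bigl(\Ent(\mu_f)-\Ent(\mu_0)\bigr)\ \text{ if }\beta=0 .
\end{equation}

\section{From Schr\"odinger Bridge to Optimal Transport}\label{sec:limit}

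\begin{theorem}\label{thm:limit}
Let $\mu_0,\mu_f$ have finite entropy and finite second moment with respect to $\dd$. Then $V_\epsilon\to V_0$ as $\epsilon\downarrow0$ if and only if $V_{\epsilon_0}<\infty$ for some $\epsilon_0>0$.

In that case there is a unique minimizer $(\mu^\epsilon,u^\epsilon)$ for every $0<\epsilon\le\epsilon_0$. Every sequence $\epsilon_n\downarrow0$ has a subsequence along which $\mu^\epsilon_t$ converges narrowly, uniformly in $t$, and $u^\epsilon\,dt\,\mu^\epsilon_t$ converges weakly. Every such limit is a $0$-flow of cost $V_0$.
\end{theorem}

In both regimes of \cite{AEG} the marginals have finite entropy and second moment, and $V_\epsilon<\infty$ by \cite[Theorem~2.3]{AEG}. So Theorem~\ref{thm:limit} contains \cite[Theorem~4.1]{AEG}.

\begin{theorem}\label{thm:rate}
Let $s\ge3$.
\begin{itemize}
\item[(a)] Let $\mu_0,\mu_f$ have finite entropy and be supported in a compact set $K$, and let the step be at most $s$ on $K'$. For every $0<\theta<1/\Lambda(s)$ there is $C$ such that
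\[
-C\epsilon\le V_\epsilon-V_0\le C\epsilon^\theta\qquad(0<\epsilon\le1).
\]
Moreover, the curve $\mu^\epsilon$ carries a $0$-flow of cost at most $V_0+C\epsilon^\theta$.
\item[(b)] On the free Carnot group of rank $2$ and step $s$ there are compactly supported marginals of finite entropy such that, for every $\theta>1/\Lo(s)$,
\[
V_\epsilon-V_0>\epsilon^\theta\qquad\text{for all small }\epsilon .
\]
\end{itemize}
\end{theorem}

Let $\theta^*(s)$ be the supremum of the exponents that are valid for all data as in (a). By Lemma~\ref{lem:Lambda}, we have $\Lambda(s)-\frac14\le1/\theta^*(s)\le\Lambda(s)$, and
\[
\theta^*(s)=\frac12\ \ (3\le s\le6),\qquad
\theta^*(s)=\frac{s-1}{3s-8}\ \ (7\le s\le31,\ s\text{ odd}),
\]
while $\theta^*(s)=\varkappa/(\log s+O(1))$ as $s\to\infty$. We do not determine $\theta^*(s)$ exactly for the other values of $s$, nor whether the supremum is attained. The densities in (b) are unbounded, and we claim no optimality within the class of bounded densities.

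On a Carnot group of step $s$, in exponential coordinates, call a density $\rho\in C^s$ \emph{regular} if
\begin{equation}\label{eq:regular}
\int_{\{\rho>0\}}(1+|x|)^p\,\frac{|\partial^\alpha\rho|^2}\rho\,dx<\infty\qquad\text{for all }p\ge0\text{ and }|\alpha|\le s .
\end{equation}
Examples are Gaussians, their finite mixtures, and densities $f^{2s}$ with $f\in C_c^\infty$. Regular densities have all moments and finite Fisher information, hence finite entropy.

\begin{theorem}\label{thm:first}
On any Carnot group, if $\mu_0,\mu_f$ have regular densities, then
\[
V_\epsilon=V_0+\frac\epsilon2\bigl(\Ent(\mu_f)-\Ent(\mu_0)\bigr)+o(\epsilon).
\]
\end{theorem}

We begin with Theorem~\ref{thm:rate}(a). Part (b) is proved in Section~\ref{sec:ex}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
The lower bound is \eqref{eq:lower}. Partition $K$ into $O(\epsilon^{-sd})$ Borel sets $A_i$ of Euclidean diameter at most $\epsilon^s$. By \eqref{eq:holder} their $\dd$-diameters are $O(\epsilon)$. Let $\gamma^*$ be an optimal coupling. Omitting null blocks, put
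\[
\gamma=\sum_{i,j}\gamma^*(A_i\times A_j)\,\frac{\mu_0|_{A_i}}{\mu_0(A_i)}\otimes\frac{\mu_f|_{A_j}}{\mu_f(A_j)} .
\]
This is a coupling with $\int\frac12\dd^2\,d\gamma\le V_0+C\epsilon$. Its density with respect to $\mu_0\otimes\mu_f$ is at most $1/\mu_0(A_i)$ on $A_i\times K$. So $\KL(\gamma\|\mu_0\otimes\mu_f)\le C\log(2/\epsilon)$. By \eqref{eq:static} and Proposition~\ref{prop:kernel},
\[
V_\epsilon\le\epsilon\KL(\gamma\|\mu_0\otimes\mu_f)+\epsilon\Ent(\mu_f)-\epsilon\int\log p_\epsilon\,d\gamma\le V_0+C\epsilon^\theta .
\]
The last assertion follows from Lemma~\ref{lem:noise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Necessity is clear, since $V_0<\infty$. Suppose that $V_{\epsilon_0}<\infty$. By Lemma~\ref{lem:noise}, $V_\epsilon$ is bounded for $\epsilon\le\epsilon_0$. By \eqref{eq:lower}, $\liminf V_\epsilon\ge V_0$.

Extend $V_\epsilon(\cdot,\cdot)$ by homogeneity to pairs of measures of equal mass. It is subadditive, because flows can be added and $\mathcal J$ is convex. Lemma~\ref{lem:noise} remains valid for such pairs, by normalization.

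Choose a coupling $\gamma=F\,\mu_0(dx)p_{\epsilon_0}(x,y)dy$ with $\log F\in L^1(\gamma)$. Let $\gamma_n$ be its restriction to the complement of $K_n\times K_n$, where $K_n$ is the closed ball of radius $n$ about a fixed point. Write its marginals as $\alpha_n=f_n\mu_0$ and $\alpha_n'=f_n'\mu_f$. Then $f_n,f_n'\in[0,1]$ decrease to $0$ almost everywhere. By \eqref{eq:static} and dominated convergence,
\[
V_{\epsilon_0}(\alpha_n,\alpha_n')\le\epsilon_0\int\log F\,d\gamma_n-\epsilon_0\int f_n\log f_n\,d\mu_0\longrightarrow0 .
\]
The masses and entropies of $\alpha_n$ and $\alpha'_n$ also tend to $0$. Lemma~\ref{lem:noise} therefore gives
\[
\omega_n:=\sup_{\epsilon\le\epsilon_0}V_\epsilon(\alpha_n,\alpha_n')\longrightarrow0 .
\]
The measures $\mu_0-\alpha_n$ and $\mu_f-\alpha_n'$ have compact support and finite entropy. Subadditivity and Theorem~\ref{thm:rate}(a) give
\[
\limsup_{\epsilon\downarrow0}V_\epsilon\le V_0(\mu_0-\alpha_n,\mu_f-\alpha_n')+\omega_n .
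\]
After normalization, these two measures converge to $\mu_0,\mu_f$ weakly and with their second moments, hence in $\mathcal W_2$. So the right side tends to $V_0$, and $V_\epsilon\to V_0$.

By Lemma~\ref{lem:noise}, the curves $\mu^\epsilon$ carry $0$-flows of bounded cost. By (F2), $\mathcal W_2(\mu^\epsilon_t,\mu^\epsilon_{t'})\le C|t-t'|^{1/2}$. In particular their second moments are bounded, so the measures $\mu_t^\epsilon$ form a tight family. The Arzel\`a--Ascoli theorem gives a uniformly convergent subsequence. By the Cauchy--Schwarz inequality the momenta are bounded and tight. We may pass to the limit in the linear equation \eqref{eq:FP}. By lower semicontinuity, the limit is a $0$-flow of cost at most $V_0$.
\end{proof}

For Theorem~\ref{thm:first} we average over left translations. These commute with the $g_i$, so averaging smooths a flow without increasing its cost. Write
\[
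\nabla_H=(g_1,\dots,g_m),\qquad\divH w=\sum g_iw_i,\qquad\mathcal I(\rho)=\int|\nabla_H\rho|^2/\rho .
\]
Let $\eta_\delta$ be the centred Gaussian density with covariance $\delta^2\mathrm{Id}$ in exponential coordinates, where $\delta\le1$. For a scalar or vector measure $\nu$, put $\nu^\delta(z)=\int\eta_\delta(zx^{-1})\,d\nu(x)$. This is the average of the left translates of $\nu$ by $h\sim\eta_\delta$.

\begin{lemma}\label{lem:ends}
Let $\rho$ be regular. For $0<\lambda\le1$ there are fields $w_\lambda$ with
\[
\partial_\lambda\rho^{\sqrt\lambda}=\divH w_\lambda,\qquad\int|w_\lambda|^2/\rho^{\sqrt\lambda}\le C,\qquad\mathcal I(\rho^{\sqrt\lambda})\le C .
\]
In particular $\mathcal W_2(\rho^\delta,\rho)\le C\delta^2$.
\end{lemma}

\begin{proof}
Let $(Z_j)$ be a basis of right-invariant fields and $(Y_k)$ a basis of left-invariant fields. Then $Z_j=\sum P_{jk}Y_k$ with polynomial coefficients. All these fields are divergence free, so $Z_jf=\sum Y_k(P_{jk}f)$. Each $Y_k$ is a linear combination of products of between $1$ and $s$ of the $g_i$. Hence, for each operator $\mathcal D_a$ among the $Z_j$ and $Z_jZ_k$, we have $\mathcal D_a\rho=\divH w_a$ in distributions. Here $w_a$ is a combination, with polynomial coefficients, of derivatives of $\rho$ of order at most $s$. By \eqref{eq:regular}, $\int|w_a|^2/\rho<\infty$.

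We have $\rho^{\sqrt\lambda}(z)=\int\eta_{\sqrt\lambda}(h)\rho(h^{-1}z)\,dh$ and $\partial_\lambda\eta_{\sqrt\lambda}=\frac12\Delta\eta_{\sqrt\lambda}$, with the Euclidean Laplacian. By the chain rule, $\frac12\Delta_h[\rho(h^{-1}z)]=\sum_aP_a(h)(\mathcal D_a\rho)(h^{-1}z)$ for some polynomials $P_a$. So we can take
\[
w_\lambda(z)=\sum_a\int\eta_{\sqrt\lambda}(h)P_a(h)w_a(h^{-1}z)\,dh .
\]
The bound on $w_\lambda$ follows from the Cauchy--Schwarz inequality. The same inequality gives $\mathcal I(\rho^{\sqrt\lambda})\le\mathcal I(\rho)$. Thus the curve $\lambda\mapsto\rho^{\sqrt\lambda}$ has bounded $\mathcal W_2$-speed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
The lower bound is \eqref{eq:lower}. For the upper bound, let $(\mu,v)$ be an optimal $0$-flow that moves along geodesics. All moments of $\mu_t$ are bounded uniformly in $t$. The pair $(\mu^\delta,v^\delta)$, with $v^\delta=(v\mu)^\delta/\mu^\delta$, is a $0$-flow from $\mu_0^\delta$ to $\mu_f^\delta$. Here the superscript denotes the averaging just defined.

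\emph{Step 1: the loss of cost.} Fix $t$. Take $x\sim\mu_t$ and $h\sim\eta_\delta$ independent, and put $z=hx$. Write $v=v(t,x)$, $v^\delta=v^\delta(t,z)$ and $Y=\nabla_H^z\log\eta_\delta(zx^{-1})$. Then
\[
v^\delta=\E[v|z],\qquad\nabla_H\log\mu_t^\delta(z)=\E[Y|z],\qquad\E[Y|x]=0 .
\]
Since the group law is polynomial, $|Y|\le C\delta^{-2}|h|(1+|h|+|x|)^p$ for some $p$. So $\|Y\|_{L^4}\le C/\delta$. By Lemma~\ref{lem:ends} and the triangle inequality,
\begin{equation}\label{eq:variance}
\int_0^1\E|v-v^\delta|^2\,dt=\|v\|^2-\|v^\delta\|^2\le\mathcal W_2^2(\mu_0,\mu_f)-\mathcal W_2^2(\mu_0^\delta,\mu_f^\delta)\le C\delta^2 .
\end{equation}

\emph{Step 2: each $\mu_t$ has a density.} By Jensen's inequality, $|\log\mu^\delta_t|$ grows at most polynomially. The functions $\partial_t\mu^\delta$, $v^\delta\mu^\delta$ and $v^\delta\cdot\nabla_H\mu^\delta$ are integrable in $(t,z)$ against every polynomial weight. So the entropy is absolutely continuous in $t$, and integration by parts gives
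\begin{equation}\label{eq:chain}
\frac d{dt}\Ent(\mu_t^\delta)=\int v^\delta\cdot\nabla_H\mu_t^\delta\,dz=\E[Y\cdot v^\delta]=\E[Y\cdot(v^\delta-v)] .
\end{equation}
By \eqref{eq:variance}, the time integral of the absolute value of this expression is at most $C\delta^{-1}\cdot\delta$. By convexity $\Ent(\mu_0^\delta)\le\Ent(\mu_0)$. Hence $\Ent(\mu_t^\delta)\le C$ uniformly in $t$ and $\delta$. Entropy is lower semicontinuous under weak convergence with bounded second moments, so $\mu_t$ has a density $\rho_t$. Convexity and semicontinuity also give $\Ent(\mu_i^\delta)\to\Ent(\mu_i)$ for $i\in\{0,f\}$.

\emph{Step 3: Fisher information.} For $f\in C_c^\infty$, the bound on $Y$ gives
\[
\delta\|\nabla_H\mu_t^\delta\|_{L^1}\le C\int(1+|x|)^p|\rho_t-f|\,dx+\delta\|\nabla_Hf\|_{L^1}.
\]
Hence $\delta\,\E[Y|z]\to0$ in $L^1$ for each $t$. It is bounded in $L^4$, so it tends to $0$ in $L^2$. By dominated convergence,
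\begin{equation}\label{eq:fisher}
\delta^2\int_0^1\mathcal I(\mu_t^\delta)\,dt\longrightarrow0 .
\end{equation}

\emph{Step 4: a competitor.} Follow the curve of Lemma~\ref{lem:ends} from $\mu_0$ to $\mu_0^\delta$ in time $\delta^2$. Then follow $\mu^\delta$ in time $1-2\delta^2$. Finally return from $\mu_f^\delta$ to $\mu_f$ in time $\delta^2$. This is a $0$-flow $(\tilde\rho,\tilde v)$. Since $L^*=\frac12\divH\nabla_H$, the control $\tilde v+\frac\epsilon2\nabla_H\log\tilde\rho$ makes $\tilde\rho$ an $\epsilon$-flow.

The two end pieces cost $O(\delta^2)$. On the middle piece, expand the square and use \eqref{eq:chain}. This gives
\[
V_\epsilon\le\frac{V_0}{1-2\delta^2}+C\delta^2+\frac\epsilon2\bigl(\Ent(\mu_f^\delta)-\Ent(\mu_0^\delta)\bigr)+\frac{\epsilon^2}8\int_0^1\mathcal I(\mu_t^\delta)\,dt .
\]
Take $\delta^2=\lambda\epsilon$ with $\lambda>0$ fixed. By \eqref{eq:fisher},
\[
\limsup_{\epsilon\downarrow0}\frac{V_\epsilon-V_0}\epsilon\le\frac12\bigl(\Ent(\mu_f)-\Ent(\mu_0)\bigr)+C\lambda .
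\]
Let $\lambda\downarrow0$.
\end{proof}

\section{Examples}\label{sec:ex}

This section proves Theorem~\ref{thm:rate}(b). Cheap horizontal paths must stay very close to an abnormal line, and the noise pushes them away from it.

\begin{example}\label{ex:slow}
Consider the free Carnot group of rank $2$ and step $s$. Write exponential coordinates as $(y,\bar x)$, where $y$ and $x=\bar x_1$ are the two horizontal coordinates. Along a horizontal path with control $v$ we have $\dot y=v_1$ and $\dot x=v_2$. Put
\[
A_n=\Bigl\{\tfrac1{2n+1}\le y\le\tfrac1{2n},\ |\bar x|\le e^{-n}\Bigr\},\qquad\mu_0=\sum_{n\ge1}a_n\,\mathrm{Unif}(A_n),
\]
with probabilities $a_n$ proportional to $n^{-3}$. This measure has compact support, and it has finite entropy because $\sum na_n<\infty$.

Let $\Phi$ be the time-one flow of $g_1$, which is a right translation, and let $\mu_f=\Phi_\#\mu_0$. The map $\Phi$ preserves Haar measure, the coordinate $x$ and the axis $\{\bar x=0\}$, and it adds $1$ to $y$. So $\Ent(\mu_f)=\Ent(\mu_0)$. Since $y$ is $1$-Lipschitz for $\dd$, we have $V_0=\frac12$.
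\end{example}

Fix an odd chain $3=w_1<\dots<w_k\le s$ attaining $\Lo=\Lo(s)$. Put $n_i=\frac{w_{i+1}-1}2-w_i\ge0$. Along paths issued from the identity define
\[
\xi_1=x,\qquad Q_i=\int\xi_i^2\,dy,\qquad\xi_{i+1}=\text{the $n_i$-fold primitive of $Q_i$ with respect to $y$}.
\]
List all these quantities in order, including the intermediate primitives, as $z_1=x,z_2,\dots$, ending with $Q_k$. By the shuffle identity, each $z_p$ is a linear function of the signature, homogeneous of some degree $\deg z_p\le s$. In particular $\deg Q_i=w_i$ and $\deg\xi_i=(w_i-1)/2$. So the $z_p$ are polynomials on the group that vanish on the axis. Along every horizontal path,
\begin{equation}\label{eq:tower}
\dot z_1=v_2,\qquad\dot z_{p+1}=z_pv_1\quad\text{or}\quad\dot z_{p+1}=z_p^2v_1 .
\end{equation}
Let $e_1=(1,0)$.

\begin{lemma}\label{lem:rigid}
Fix $M$ and let $c$ be small. Consider a horizontal path with $\int_0^1|v-e_1|^2\,dt\le c$, and with $|z_p|\le Mc^{w_k}$ at both endpoints for all $p$. Then $|x(t)|\le Cc^{\Lo-1/2}$ on a set of times of measure at least $1/4$.
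\end{lemma}

\begin{proof}
Let $\nu=|v-e_1|^2\,dt$. Let $R_i(t)$ be the maximum of $|z_p(t)|^{1/\deg z_p}$ over the $z_p$ that precede $Q_i$. Since $v_1^-\le|v-e_1|^2$,
\begin{equation}\label{eq:negvar}
\text{the negative variation of $Q_i$ on $I$ is at most }\nu(I)\sup_IR_i^{w_i-1}.
\end{equation}

\emph{Step 1: a local estimate.} For every interval $I\subset[0,1]$ with $\sup_IR_i\le|I|/2$, we claim that
\begin{equation}\label{eq:local}
\sup_IR_i\le C\bigl(\nu(I)+(\osc_IQ_i)^{1/w_i}\bigr).
\end{equation}
First solve \eqref{eq:tower} for unit time with $v\equiv\pm e_1$, starting from data with $R_i=1$. The increment of $Q_i$ is $\pm\int\xi_i^2\,dt$. It is not zero, because $\xi_i\equiv0$ would force all earlier $z_p$ to vanish identically. By compactness and Gr\"onwall's lemma, there is $\kappa>0$ such that the increment has absolute value at least $\kappa$ whenever $\int_0^1|v\mp e_1|^2\le\kappa$.

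Now let $R=R_i(t)>0$ with $t\in I$. One of $[t,t+R]$ and $[t-R,t]$ lies in $I$. Rescale that interval to unit length, reversing time if necessary, and divide each $z_p$ by $R^{\deg z_p}$. We find that $\nu(I)>\kappa R$ or $\osc_IQ_i\ge\kappa R^{w_i}$. This proves \eqref{eq:local}.

\emph{Step 2: the last level.} By Gr\"onwall's lemma all $z_p$ are $O(\sqrt c)$, so $\bar R:=\sup_{[0,1]}R_k\le\frac12$. By \eqref{eq:negvar} and the endpoint bounds, $\osc Q_k\le Cc^{w_k}+2c\bar R^{w_k-1}$. Then \eqref{eq:local} gives $\bar R\le Cc$, and hence $|Q_k|\le Cc^{w_k}$.

\emph{Step 3: descent.} Put
\[
I_t(h)=[t-h,t+h],\qquad\ell_k=\tfrac14,\qquad\ell_i=\ell_{i+1}\,c^{(w_{i+1}-2w_i)/(w_{i+1}-1)} .
\]
We construct closed sets $\mathcal G_1\subset\dots\subset\mathcal G_k\subset[\frac14,\frac34]$ such that, for $t\in\mathcal G_i$ and $h\le\ell_i$,
\begin{align}
&\nu(I_t(h))\le Cch,\label{eq:A}\\
&R_i\le Cc\ell_i\quad\text{and}\quad|Q_i|\le C(c\ell_i)^{w_i}\quad\text{on }I_t(\ell_i),\label{eq:B}\\
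&\int_{I_t(h)}\xi_i^2\le Ch\,c\,(c\ell_i)^{w_i-1}.\label{eq:C}
\end{align}
By the Hardy--Littlewood maximal inequality, \eqref{eq:A} holds after discarding times of measure $1/(8k)$. Step 2 gives \eqref{eq:B} for $i=k$.

Suppose that \eqref{eq:A} and \eqref{eq:B} hold at level $i$ on a closed set of times. Since $1\le2v_1+|v-e_1|^2$, we get $\int_{I_t(\ell_i)}\xi_i^2\le C(c\ell_i)^{w_i}$ at these times. The union $U$ of the intervals $I_t(\ell_i)$ is covered by $O(1/\ell_i)$ of them. So $\int_U\xi_i^2\le Cc(c\ell_i)^{w_i-1}$. The maximal inequality for $1_U\xi_i^2$ gives \eqref{eq:C}, after discarding a further set of measure $1/(8k)$. The remaining times form $\mathcal G_i$.

It remains to prove \eqref{eq:B} at level $i$ for $t\in\mathcal G_{i+1}$. Write $w=w_i$ and $F(h)=\sup_{I_t(h)}|Q_i|$, and let $\ell_i\le h\le\ell_{i+1}/4$. On $I_t(\ell_{i+1})$ we have $R_i\le R_{i+1}\le Cc\ell_{i+1}\le\ell_i$, so \eqref{eq:local} applies on $I_t(4h)$. By \eqref{eq:negvar} and Young's inequality, the negative variation of $Q_i$ on $I_t(4h)$ is at most
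\begin{equation}\label{eq:back}
Cch\bigl(ch+F(4h)^{1/w}\bigr)^{w-1}\le C(ch)^w+4^{-w-1}F(4h).
\end{equation}

On $J=[t+h,t+4h]$ the coordinate $y$ increases by at least $h$, by \eqref{eq:A}. Choose a smooth $\phi\ge0$, supported strictly between the endpoint values of $y$, with $\int\phi=1$ and $|\phi^{(p)}|\le C_ph^{-1-p}$. Then $\int_J\phi(y)v_1=1$ and $\int_J\phi(y)v_1^-\le Cc$. Integrate by parts $n_i$ times, and use the Cauchy--Schwarz inequality with \eqref{eq:A} and \eqref{eq:C} at level $i+1$:
\begin{align*}
\Bigl|\int_J\phi(y)Q_iv_1\Bigr|=\Bigl|\int_J\phi^{(n_i)}(y)\xi_{i+1}v_1\Bigr|
&\le Ch^{-n_i}c^{1/2}(c\ell_{i+1})^{w+n_i}\\
&=Ch^{-n_i}c^w\ell_i^{w+n_i}\le C(ch)^w .
\end{align*}
The second equality is the definition of $\ell_i$. Either $Q_i$ vanishes somewhere on $J$ or it has constant sign there. In both cases $\min_J|Q_i|\le C(ch)^w+CcF(4h)$. The same holds on $[t-4h,t-h]$.

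Compare $Q_i$ on $I_t(h)$ with its values at these two minimum points, using \eqref{eq:back}. For small $c$ we obtain
\[
\frac{F(h)}{(ch)^w}\le\frac12\,\frac{F(4h)}{(4ch)^w}+C .
\]
For $\ell_{i+1}/4\le h\le\ell_{i+1}$, the ratio on the left is bounded by \eqref{eq:B} at level $i+1$, since $|Q_i|\le R_{i+1}^w$. By iteration it is bounded at $h=\ell_i$. Now \eqref{eq:local} gives $R_i\le Cc\ell_i$ on $I_t(\ell_i)$. This completes the descent.

We have discarded measure at most $(k+1)/(8k)$, so $|\mathcal G_1|\ge\frac14$. Letting $h\to0$ in \eqref{eq:C} gives $x(t)^2\le Cc^3\ell_1^2$ on $\mathcal G_1$, and $\ell_1=\frac14c^{\Lo-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Take the marginals of Example~\ref{ex:slow} and fix $1/\Lo<\theta'<\theta$. Suppose that $E:=V_\epsilon-\frac12\le\epsilon^\theta$ for some small $\epsilon$. Let $(\mu,u)$ be the minimizer, realized by (F2), so that
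\[
dy=u_1\,dt+\sqrt\epsilon\,dW^1,\qquad dx=u_2\,dt+\sqrt\epsilon\,dW^2 .
\]
The mean increment of $y$ is $1$, so $\|u-e_1\|^2=2E$. For $r>0$ choose a smooth $f$ with $1_{[-r,r]}\le f''\le1_{[-2r,2r]}$ and $|f'|\le2r$. The coordinate $x$ has the same law at both ends. It\^o's formula for $f(x)$ therefore gives
\begin{equation}\label{eq:spread}
\frac\epsilon2\int_0^1\mu_t(|x|\le r)\,dt\le2r\sqrt{2E}.
\end{equation}

By Lemma~\ref{lem:noise} there is a $0$-flow $(\mu,v)$ with $\|v\|\le\|u\|$. The mean of $v_1$ is also $1$, so $\|v-e_1\|^2\le2E$. By (F2), this flow is carried by a probability measure on horizontal paths. Put $c=\epsilon^{\theta'}$ and $n=\lceil w_k\log(1/c)\rceil$. By Markov's inequality, the paths that start in $A_n$ and satisfy $\int|v-e_1|^2\le c$ have probability at least $a_n-2\epsilon^{\theta-\theta'}\ge a_n/2$.

Along such a path, $y$ increases by $1$ up to an error of at most $\sqrt c$. The $y$-range of $A_n$ is at distance at least $n^{-2}/C\gg\sqrt c$ from that of every other $A_{n'}$. So the path almost surely ends in $\Phi(A_n)$. On $A_n\cup\Phi(A_n)$ we have $|z_p|\le Ce^{-n}\le Cc^{w_k}$, so Lemma~\ref{lem:rigid} applies. With $r=Cc^{\Lo-1/2}$ in \eqref{eq:spread}, and using $E\le c$, we obtain
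\[
\frac{a_n}8\le\frac{Cc^{\Lo}}\epsilon=C\epsilon^{\theta'\Lo-1}.
\]
The left side has order $(\log(1/\epsilon))^{-3}$, and the right side is a positive power of $\epsilon$. This is impossible for small $\epsilon$.
\end{proof}

If $\mu_0$ in Example~\ref{ex:slow} is replaced by any regular density, the transport still runs along the same abnormal lines. Theorem~\ref{thm:first} nevertheless gives $V_\epsilon=\frac12+o(\epsilon)$.

\end{document}
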